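# A short proof of the convergence rates of primal-dual splitting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many primal-dual splitting schemes arise by applying the proximal point, forward-backward, Peaceman–Rachford, or forward-backward-forward method to the sum of two subdifferentials and a skew map. Davis proved ergodic rates for the primal-dual gap of all four methods and nonergodic rates for the first three.

We give a short, self-contained proof of both theorems, with the original hypotheses and constants. Its main step is a gap inequality in which the smooth term is translated by an arbitrary vector. One choice of this vector bounds the gap. A second choice, combined with antisymmetry, gives the contraction property that is usually imported from the theory of averaged operators. The only analytic tools are convexity and the descent lemma.

## 1. Introduction

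Primal-dual splitting methods minimize a composite convex function through its saddle-point formulation, handling one term at a time. A typical example is

$$
\operatorname*{minimize}_{\xi}\quad \phi(\xi)+\psi(\xi)+h(B\xi),
$$

with $\phi,\psi,h$ convex and $B$ linear. Put $x=(\xi,\zeta)$, $f(x)=\phi(\xi)+h^*(\zeta)$, $g(x)=\psi(\xi)$, and $Sx=(B^*\zeta,-B\xi)$. The optimality system then reads $0\in\partial f(x)+\partial g(x)+Sx$.

Davis [6] analyzed four methods for this inclusion: the proximal point algorithm (PPA), forward-backward splitting (FBS), Peaceman–Rachford splitting (PRS), and forward-backward-forward splitting (FBF). Suitable metrics turn them into many familiar primal-dual algorithms. His main results are an ergodic rate that allows variable metrics, stepsizes, and relaxation [6, Theorem 3.2], and a nonergodic $o(1/\sqrt{k+1})$ rate [6, Theorem 4.2]. This paper reproves both.

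### 1.1. Goals, earlier work, and approach

The proof in [6] has two separate strands. The first bounds the gap in terms of the relaxed iterate. This leaves a remainder, the *upper key term*, which is then evaluated for each method. For the nonergodic rate, the bound is also optimized over an auxiliary relaxation parameter.

The second strand controls the iterates. It imports the Baillon–Haddad theorem, a sharp composition rule for averaged operators [12], two variable metric Fejér estimates [4, 15], and a rate theorem for fixed-point residuals [7].

Shorter arguments are known for parts of these results. Chambolle and Pock [3] and Lu and Yang [10] give short ergodic proofs in a fixed metric. With a smooth term, they require a nonpositive remainder, which costs half of the stepsize range. Xue [16] treats schemes of proximal point type. Dai and Yan [5] obtain ergodic rates on the full stepsize range for four unrelaxed methods with fixed parameters, some of them outside the present setting. Their proofs also have two strands: a gap inequality, and a separate Lyapunov inequality based on cocoercivity. We know of no proof of the complete statements other than the one in [6].

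Our proof makes three simplifications.

(i) **The gap inequality also controls the iterates.** We translate the smooth term by a free vector $s$. Taking $s=0$ bounds the gap. Taking $s$ to be the midpoint of two residuals, and adding two copies of the inequality, gives the sharp contraction estimate. Neither the Baillon–Haddad theorem nor a calculus of averaged operators is needed.

(ii) **The inequality is proved before relaxation.** There is then no key term to evaluate and no auxiliary parameter to optimize.

(iii) **One computation covers PPA, FBS, and PRS.** FBF takes a few more lines, and each theorem is then proved once for all of its methods.

Several ingredients are borrowed. The step (2.2) is the three-operator step of Davis and Yin [8], and (2.6) for that step is equivalent to their averagedness result. The untranslated gap estimate is standard [3, 10]. Our treatment of FBF follows Tseng [14] and Solodov and Svaiter [13]. The summation with variable metrics follows [4, 6], and the Lipschitz correction for PRS is from [6]. Absorbing a positive remainder into the Fejér decrease appears in [6] and is the organizing principle of [5]. The argument that residuals are monotone and square summable is from [2, 7, 9].

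Applying the descent lemma at an auxiliary point is also familiar from proofs of cocoercivity [11, Theorem 2.1.5]. What we have not seen elsewhere is the translated inequality (2.7) and its use for both purposes in (i).

### 1.2. Definitions, notation, and two facts

Throughout, $H$ is a real Hilbert space, $\Gamma_0(H)$ is the set of closed proper convex functions on $H$, and $S$ is a bounded linear map with $S^*=-S$. For a bounded self-adjoint $U\succcurlyeq\rho I$ with $\rho>0$, write $\langle x,y\rangle_U=\langle Ux,y\rangle$, with norm $\|\cdot\|_U$. The resolvent of $A$ is $J_A=(I+A)^{-1}$. The resolvents below are single-valued and everywhere defined by Minty's theorem [1], which serves only to make the algorithms well defined.

First, if $h\in\Gamma_0(H)$, $t\in\mathbb R$, and $a\in\partial h(u)+tSu$, then the subgradient inequality and $\langle Su,u\rangle=0$ give

$$
h(u)-h(x)-t\langle Su,x\rangle\le\langle a,u-x\rangle\qquad(x\in H).\tag{1.1}
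$$

Second, if $h$ is convex with an $\ell$-Lipschitz gradient, then

$$
h(p)-h(q)\le\langle\nabla h(v),p-q\rangle+\tfrac{\ell}{2}\|p-v\|^2\qquad(p,q,v\in H).\tag{1.2}
$$

To see this, subtract $h(q)\ge h(v)+\langle\nabla h(v),q-v\rangle$ from the descent lemma $h(p)\le h(v)+\langle\nabla h(v),p-v\rangle+\frac{\ell}{2}\|p-v\|^2$.

Given stepsizes $\gamma_k>0$ and relaxation parameters $\lambda_k>0$, the averages of a sequence $(y^k)$ are

$$
\bar y^k=\frac1{\Sigma_k}\sum_{i=0}^k\gamma_i\lambda_i y^i,\qquad\text{where}\quad\Sigma_k=\sum_{i=0}^k\gamma_i\lambda_i .
$$

### 1.3. Variable metrics

**Assumption 1.** The maps $U_k$ are self-adjoint, $U_k\succcurlyeq\rho I$ for some $\rho>0$, and $\mu:=\sup_k\|U_k\|<\infty$. Moreover, $U_{k+1}\preccurlyeq(1+\eta_k)U_k$ for a summable sequence $\eta_k\ge0$.

Put $\eta_{\mathrm s}=\sum_k\eta_k$ and $\eta_{\mathrm p}=\prod_k(1+\eta_k)<\infty$. When the metric is constant we take $\eta_k=0$.

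## 2. The unifying scheme

This section writes the four methods in a common form and proves the two estimates from which the rates follow.

### 2.1. Problem and algorithm

**Problem 1.** Given $f,g\in\Gamma_0(H)$, find $x\in H$ with $0\in\partial f(x)+\partial g(x)+Sx$.

Each method starts at some $z^0\in H$ and iterates

$$
z^{k+1}=z^k-\lambda_kd^k,\tag{2.1}
$$

where $(u^k,v^k,d^k)$ is the *step* from $z^k$ with parameters $(\gamma_k,U_k)$. We call $d^k$ the *residual*.

To define steps, fix $w\in\mathbb R$ and write $g=g_1+g_2$, where $g_1\in\Gamma_0(H)$ and $g_2$ is convex with a $(1/\beta)$-Lipschitz gradient. The step from $z$ with parameters $(\gamma,U)$ is either

$$
\begin{aligned}
v&=J_{\gamma U^{-1}(\partial g_1+(1-w)S)}(z),\\
u&=J_{\gamma U^{-1}(\partial f+wS)}\big(2v-z-\gamma U^{-1}\nabla g_2(v)\big),\qquad d=v-u,
\end{aligned}\tag{2.2}
$$

or, with $C=\gamma U^{-1}(\nabla g+S)$,

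$$
v=z,\qquad u=J_{\gamma U^{-1}\partial f}(z-Cz),\qquad d=(z-Cz)-(u-Cu).\tag{2.3}
$$

### 2.2. Examples of the unifying scheme

The table specifies the four methods and defines two constants $c$ and $\alpha$. Here $\varepsilon,\delta>0$ are fixed. We put $\theta=\gamma/(2\beta\rho)$ for FBS and $\theta=0$ for PPA and PRS. A subscript $k$ on $c$ or $\alpha$ means that $\gamma=\gamma_k$.

| Method | Step | $(g_1,g_2)$ | $w$ | Conditions | $c$ | $\alpha$ |
|---|---|---|---|---|---|---|
| PPA | (2.2) | $(0,0)$ | $1$ | $\lambda_k\le2$ | $1$ | $1/2$ |
| FBS | (2.2) | $(0,g)$ | $1$ | $\gamma_k\le2\beta\rho-\varepsilon$ and $\lambda_k\le1/\alpha_k-\delta$ | $1-\theta$ | $1/(2-\theta)$ |
| PRS | (2.2) | $(g,0)$ | any | $\gamma_k\equiv\gamma$, $U_k\equiv U$, and $\lambda_k\le2$ | $1$ | $1/2$ |
| FBF | (2.3) | $(0,g)$ | $1$ | $\gamma_k<\rho/(\beta^{-1}+\lVert S\rVert)$ and $\lambda_k=1$ | $1/2$ | $1$ |

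These are Algorithms 2–5 of [6] with their full parameter ranges, and $u^k$ is the point denoted there by $\mathbf x_{\mathbf f}^k$. Indeed, PPA and FBS have $v=z$, and FBS has $\alpha=2\beta\rho/(4\beta\rho-\gamma)$. In PRS, $v^k$ is $\mathbf x_{\mathbf g}^k$, and the composition of the two reflections is $T_{\mathrm{PRS}}z=2u-(2v-z)=z-2d$. In every case $c_k>0$ and $\alpha_k\lambda_k\le1$.

**Assumption 2.** For PPA, FBS, and FBF, the point $z^*$ solves Problem 1. For PRS, it is a fixed point of $T_{\mathrm{PRS}}$.

The step from $z^*$ always has residual $0$: in the first three cases $u=v=z^*$, and in the last $2d=z^*-T_{\mathrm{PRS}}z^*$. We write

$$
R=\|z^0-z^*\|_{U_0}.
$$

### 2.3. The fundamental inequality

**Definition 2.1 (Gap).** The *gap* and the *split gap* at a test point $x$ are

$$
\begin{aligned}
G(u;x)&=f(u)+g(u)-f(x)-g(x)-\langle Su,x\rangle,\\
G(u,v;x)&=f(u)+g_1(v)+g_2(u)-f(x)-g(x)-\langle S(wu+(1-w)v),x\rangle .
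\end{aligned}
$$

The first is the pre-primal-dual gap $\mathcal G^{\mathrm{pre}}(u,u,u;x)$ of [6]. The second is convex in $(u,v)$. In the proofs we assume $x\in\operatorname{dom}f\cap\operatorname{dom}g$, since otherwise the gaps to be bounded equal $-\infty$.

For PPA, FBS, and FBF the two gaps coincide. For these methods, set $x^k=u^k$ and $M(x)=0$. For PRS we assume, as in [6], one of the following:

- $f$ is $L$-Lipschitz, in which case $x^k=v^k$ and $\hat w=w$;
- $g$ is $L$-Lipschitz, in which case $x^k=u^k$ and $\hat w=1-w$.

We then set $M(x)=(L+|\hat w|\,\|S\|\,\|x\|)/\sqrt\rho$. In PRS,

$$
\begin{aligned}
G(v;x)-G(u,v;x)&=f(v)-f(u)-w\langle S(v-u),x\rangle,\\
G(u;x)-G(u,v;x)&=g(u)-g(v)-(1-w)\langle S(u-v),x\rangle .
\end{aligned}
$$

Hence, for every method,

$$
G(x^k;x)\le G(u^k,v^k;x)+M(x)\|d^k\|_{U_0},\tag{2.4}
$$

and the same inequality holds for the averages $\bar x^k,\bar u^k,\bar v^k,\bar d^k$.

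The next proposition is the heart of the proof.

**Proposition 2.2 (Fundamental inequalities).** *Let $(u,v,d)$ and $(u',v',d')$ be the steps from $z$ and $z'$ with the same parameters $(\gamma,U)$. For FBF, suppose that $z'=z^*$. Then, for all $x$,*

$$
\gamma\,G(u,v;x)\le\langle d,z-x\rangle_U-c\|d\|_U^2,\tag{2.5}
$$

$$
\|d-d'\|_U^2\le2\alpha\,\langle d-d',z-z'\rangle_U.\tag{2.6}
$$

*Proof.* Replace $\langle\cdot,\cdot\rangle,f,g_1,g_2,S$ by $\langle\cdot,\cdot\rangle_U,\gamma f,\gamma g_1,\gamma g_2,\gamma U^{-1}S$. This preserves skewness, multiplies the gaps by $\gamma$, and turns the given steps into steps with parameters $(1,I)$. If $A$ is $\ell$-Lipschitz, then $\gamma U^{-1}A$ is $(\gamma\ell/\rho)$-Lipschitz in the new norm, because $\|U^{-1}y\|_U\le\|y\|/\sqrt\rho$ and $\|y\|\le\|y\|_U/\sqrt\rho$. So we may assume that $\gamma=1$ and $U=I$, that $\nabla g_2$ is $2\theta$-Lipschitz in (2.2), and that $C$ is $1$-Lipschitz in (2.3).

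*PPA, FBS, and PRS.* Put $b=z-v$, so that $u+b=z-d$. By the definition of the resolvents,

$$
d-b-\nabla g_2(v)\in\partial f(u)+wSu,\qquad b\in\partial g_1(v)+(1-w)Sv .
$$

For $x\in\operatorname{dom}f$, $y\in\operatorname{dom}g_1$, and any $s\in H$, inequalities (1.1) and (1.2) give

$$
\begin{aligned}
f(u)-f(x)-w\langle Su,x\rangle&\le\langle d-b-\nabla g_2(v),u-x\rangle,\\
g_1(v)-g_1(y)-(1-w)\langle Sv,y\rangle&\le\langle b,v-y\rangle,\\
g_2(u+s)-g_2(x+s)&\le\langle\nabla g_2(v),u-x\rangle+\theta\|d-s\|^2 .
\end{aligned}
$$

Let $E_s(u,v;x,y)$ be the sum of the three left sides. The gradient cancels when we add, leaving

$$
E_s(u,v;x,y)\le\langle d,u-x\rangle+\langle b,d+x-y\rangle+\theta\|d-s\|^2.\tag{2.7}
$$

For $y=x$ and $s=0$, this reads $G(u,v;x)\le\langle d,z-d-x\rangle+\theta\|d\|^2$, which is (2.5).

For $(x,y)=(u',v')$ and $s=(d+d')/2$, it reads

$$
E_s(u,v;u',v')\le\langle d,u-u'\rangle+\langle b,d-d'\rangle+\tfrac\theta4\|d-d'\|^2 .
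$$

Exchanging the two steps leaves $s$ unchanged and, because $S$ is skew, reverses the sign of the left side. Adding the two inequalities and using $u+b=z-d$ for both steps, we get

$$
0\le\langle d-d',(z-d)-(z'-d')\rangle+\tfrac\theta2\|d-d'\|^2 .
$$

This is (2.6), since $1-\theta/2=1/(2\alpha)$.

*FBF.* Here $z-Cz-u\in\partial f(u)$, so $d\in\partial(f+g)(u)+Su$. Also $\|z-u-d\|=\|Cz-Cu\|\le\|z-u\|$, and squaring gives $\langle d,z-u\rangle\ge\frac12\|d\|^2$. By (1.1),

$$
G(u;x)\le\langle d,u-x\rangle\le\langle d,z-x\rangle-\tfrac12\|d\|^2,
$$

which is (2.5). Applying (1.1) at $z^*$ with $a=0$ shows that $G(u;z^*)=-G(z^*;u)\ge0$. Hence the choice $x=z^*$ gives (2.6). ∎

Relaxation enters only now. For $y\in H$, expanding a square in (2.1) gives

$$
\Delta_k(y):=\|z^k-y\|_{U_k}^2-\|z^{k+1}-y\|_{U_k}^2=2\lambda_k\langle d^k,z^k-y\rangle_{U_k}-\lambda_k^2\|d^k\|_{U_k}^2.\tag{2.8}
$$

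Put $\tau_k=\lambda_k(1/\alpha_k-\lambda_k)\ge0$.

**Corollary 2.3 (Bounded iterates).** *For all $k\ge0$,*

$$
\tau_k\|d^k\|_{U_k}^2\le\Delta_k(z^*)\qquad\text{and}\qquad\|z^{k+1}-z^*\|_{U_k}^2\le\|z^k-z^*\|_{U_k}^2\le\eta_{\mathrm p}R^2.\tag{2.9}
$$

*Proof.* For the first claim, insert (2.6) with $z'=z^*$ and $d'=0$ into (2.8). In particular $\Delta_k(z^*)\ge0$. Assumption 1 then gives $\|z^{k+1}-z^*\|_{U_{k+1}}^2\le(1+\eta_k)\|z^k-z^*\|_{U_k}^2$, and induction finishes the proof. ∎

## 3. Ergodic convergence

We now sum (2.5) to obtain the first main result, which is [6, Theorem 3.2].

**Theorem 3.1 (Ergodic rates).** *Under Assumptions 1 and 2, the following hold for all $x\in H$ and $k\ge0$.*

1. **PPA and FBF.**
$$
G(\bar u^k;x)\le\frac{\|z^0-x\|_{U_0}^2+2\eta_{\mathrm p}\eta_{\mathrm s}R^2+2\mu\eta_{\mathrm s}\|z^*-x\|^2}{2\Sigma_k}.
$$

2. **FBS.** *We have $\bar\lambda:=\sup_j\lambda_j\le2$ and $m:=\inf_j(1-\alpha_j\lambda_j)/(\alpha_j\lambda_j)>0$. With $K=\max\{\rho-\varepsilon/(\beta\bar\lambda),0\}/(\rho m)$,*
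$$
G(\bar u^k;x)\le\frac{\|z^0-x\|_{U_0}^2+\big(2\eta_{\mathrm p}\eta_{\mathrm s}+K(1+\eta_{\mathrm p}\eta_{\mathrm s})\big)R^2+2\mu\eta_{\mathrm s}\|z^*-x\|^2}{2\Sigma_k}.
$$

3. **PRS.** *If $f$ or $g$ is $L$-Lipschitz, and $x^k$ and $\hat w$ are chosen as in Section 2.3, then*
$$
G(\bar x^k;x)\le\frac{\|z^0-x\|_U^2+4(\gamma/\sqrt\rho)\big(L+|\hat w|\,\|S\|\,\|x\|\big)R}{2\Sigma_k}.
$$

*Proof.* Set $K=0$ for PPA, PRS, and FBF. We first check that $\lambda_i(\lambda_i-2c_i)\le K\tau_i$. For these three methods it holds because $\lambda_i\le2c_i$. For FBS, the bounds $\lambda_i\le1/\alpha_i-\delta\le2$ give $\bar\lambda\le2$ and $m=\inf_i\tau_i/\lambda_i^2\ge\delta/2$. Since $2c_i\ge\varepsilon/(\beta\rho)$,

$$
\lambda_i(\lambda_i-2c_i)\le\Big(1-\frac{\varepsilon}{\beta\rho\bar\lambda}\Big)\lambda_i^2\le Km\lambda_i^2\le K\tau_i .
$$

Now (2.5), (2.8), and (2.9) give

$$
2\gamma_i\lambda_iG(u^i,v^i;x)\le\Delta_i(x)+\lambda_i(\lambda_i-2c_i)\|d^i\|_{U_i}^2\le\Delta_i(x)+K\Delta_i(z^*).\tag{3.1}
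$$

Telescoping with $U_{i+1}-U_i\preccurlyeq\eta_iU_i$ shows that, for every $y\in H$,

$$
\sum_{i=0}^k\Delta_i(y)\le\|z^0-y\|_{U_0}^2+\sum_{i=0}^{k-1}\eta_i\|z^{i+1}-y\|_{U_i}^2 .
$$

By (2.9), each squared norm in the last sum is at most $\eta_{\mathrm p}R^2$ when $y=z^*$, and at most $2\eta_{\mathrm p}R^2+2\mu\|z^*-x\|^2$ when $y=x$. Sum (3.1) and apply Jensen's inequality:

$$
2\Sigma_k\,G(\bar u^k,\bar v^k;x)\le\|z^0-x\|_{U_0}^2+2\eta_{\mathrm s}\big(\eta_{\mathrm p}R^2+\mu\|z^*-x\|^2\big)+K(1+\eta_{\mathrm p}\eta_{\mathrm s})R^2 .
$$

This proves Parts 1 and 2. For PRS the right side is $\|z^0-x\|_U^2$, and (2.1) and (2.9) give

$$
\|\bar d^k\|_U=\frac{\gamma\|z^0-z^{k+1}\|_U}{\Sigma_k}\le\frac{2\gamma R}{\Sigma_k}.\tag{3.2}
$$

Part 3 follows from (2.4) for the averages. ∎

**Remark 1.** The FBS statement in [6] also lists the inequality $\inf_j\lambda_j>0$. This does not follow from the parameter conditions, as $\lambda_j=(1/\alpha_j-\delta)/(j+1)$ shows. The rate holds without it.

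## 4. Nonergodic convergence

In this section the method is PPA, FBS, or PRS, and we make the same additional assumption as [6].

**Assumption 3.** The parameters $\gamma_k\equiv\gamma$ and $U_k\equiv U$ are constant, and $\underline\tau:=\inf_k\tau_k>0$.

The second main result is [6, Theorem 4.2].

**Theorem 4.1 (Nonergodic rates).** *Let Assumptions 1–3 hold. For PPA and FBS, let $x^k=u^k$ and $M(x)=0$. For PRS, suppose that $f$ or $g$ is $L$-Lipschitz, and let $x^k$ and $M(x)=(L+|\hat w|\,\|S\|\,\|x\|)/\sqrt\rho$ be as in Section 2.3. Then, for all $x\in H$ and $k\ge0$,*

$$
G(x^k;x)\le\frac{\big(R+\|z^*-x\|_U+\gamma M(x)\big)R}{\gamma\sqrt{\underline\tau(k+1)}}.
$$

*Moreover, $G(x^k;x)\le(1+\|x\|_U)\,r_k$ for a nonnegative sequence $r_k=o(1/\sqrt{k+1})$ that does not depend on $x$.*

*Proof.* By (2.9), $\|z^k-z^*\|_U\le R$. So (2.4), (2.5), and the Cauchy–Schwarz inequality give

$$
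\gamma\,G(x^k;x)\le\big(R+\|z^*-x\|_U+\gamma M(x)\big)\|d^k\|_U.\tag{4.1}
$$

It remains to bound the residual. Put $e=d^k-d^{k+1}$. Inequality (2.6) at $z^k$ and $z^{k+1}$ says that $\|e\|_U^2\le2\alpha\lambda_k\langle e,d^k\rangle_U$. Since $0<\alpha\lambda_k\le1$,

$$
\|d^{k+1}\|_U^2=\|d^k\|_U^2-2\langle e,d^k\rangle_U+\|e\|_U^2\le\|d^k\|_U^2 .
$$

Summing the first inequality of (2.9) gives $\underline\tau\sum_{i\ge0}\|d^i\|_U^2\le R^2$. The terms of this series are nonincreasing, so

$$
(k+1)\|d^k\|_U^2\le\frac{R^2}{\underline\tau}\qquad\text{and}\qquad(k+1)\|d^k\|_U^2\le2\sum_{i\ge\lfloor k/2\rfloor}\|d^i\|_U^2\longrightarrow0 .
$$

Insert these bounds into (4.1), where the factor in parentheses is at most a constant times $1+\|x\|_U$. ∎

**Remark 2.** The statement in [6] also records that each method is a relaxed iteration of an $\alpha$-averaged map $T$, meaning that $I-(I-T)/\alpha$ is nonexpansive in $\|\cdot\|_U$. With $Tz=z-d$, expanding a square shows that this is exactly (2.6).

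## 5. An application

The consequences for specific primal-dual algorithms in [6, Section 5] carry over unchanged. We add one further use of the translation, which is not needed for the theorems above.

For a fixed stepsize, the FBS constant $K$ blows up as $\bar\lambda$ approaches $1/\alpha$. A third choice of $s$ in (2.7) gives a bound that remains valid at this endpoint.

**Proposition 5.1 (FBS on the closed parameter range).** *Let $z^*$ solve Problem 1. Run FBS with a constant metric $U$, a constant stepsize $\gamma\in(0,2\beta\rho]$, and $\lambda_k\in(0,2-\theta]$, where $\theta=\gamma/(2\beta\rho)$. Then, for all $x\in H$ and $k\ge0$,*

$$
G(\bar u^k;x)\le\frac{\|z^0-x\|_U^2+4\theta R\,(R+\|z^*-x\|_U)}{2\Sigma_k}.
$$

*Proof.* The proofs of (2.5)–(2.9) and (3.2) remain valid for $\varepsilon=\delta=0$. Normalize as in Proposition 2.2, which leaves $\Sigma_kG$ unchanged. Take $y=x$ and $s=d^i/2$ in (2.7), and use the descent lemma in the form

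$$
g(x+\tfrac12d^i)\le g(x)+\tfrac12\langle\nabla g(x),d^i\rangle+\tfrac\theta4\|d^i\|^2 .
$$

Together with (2.8) and $\lambda_i\le2-\theta$, this yields

$$
\begin{aligned}
&f(u^i)+g(u^i+\tfrac12d^i)-f(x)-g(x)-\langle Su^i,x\rangle-\tfrac12\langle\nabla g(x),d^i\rangle\\
&\qquad\le\langle d^i,z^i-x\rangle-(1-\tfrac\theta2)\|d^i\|^2\le\frac{\Delta_i(x)}{2\lambda_i}.
\end{aligned}
$$

The left side is convex in $(u^i,d^i)$. Average with weights $\lambda_i$ and use $g(\bar u^k+\frac12\bar d^k)\ge g(\bar u^k)+\frac12\langle\nabla g(\bar u^k),\bar d^k\rangle$. Since $\nabla g$ is $2\theta$-Lipschitz, we obtain

$$
G(\bar u^k;x)\le\frac{\|z^0-x\|^2}{2\Sigma_k}+\theta\,\|x-\bar u^k\|\,\|\bar d^k\| .
$$

Finally, $u^i=z^i-d^i$ and $\alpha\le1$, so (2.6) with $z'=z^*$ gives $\|u^i-z^*\|\le\|z^i-z^*\|\le R$. Thus $\|x-\bar u^k\|\le R+\|z^*-x\|$, and (3.2) completes the proof. ∎

## 6. Conclusion

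Both of Davis's rate theorems follow from the one-step estimates (2.5) and (2.6). For PPA, FBS, and PRS, these come from two substitutions in the single translated inequality (2.7). For FBF, the second is the first evaluated at a solution. No separate convergence theory for the underlying operators is required.
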